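\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Pdet}{\Pi_{\mathrm{det}}}
\newcommand{\Pmix}{\Pi_{\mathrm{mix}}}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\spannorm}[1]{\left\|#1\right\|_{\mathrm{span}}}
\renewcommand{\epsilon}{\varepsilon}

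\title{Optimal Sample Complexity Bounds for Constrained\\ Average-Reward MDPs: When Transient Time Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of constrained average-reward Markov decision processes (CAMDPs) in the generative-model setting of Wei, Li and Yang. In that setting, $H$ bounds the bias spans and $B$ the transient times of all stationary deterministic policies, and the output is an external mixture of such policies. Put $\alpha=\epsilon$ under relaxed feasibility, and $\alpha=\epsilon\zeta$ under strict feasibility with Slater margin $\zeta$. The best previous bound is $\widetilde O(SA(B+H)/\alpha^2)$, and it assumes a policy-wise variance condition. Without that assumption, we prove that $O(SAK\alpha^{-2}\log(SA/\delta))$ samples suffice, where $K=H$ for weakly communicating CAMDPs and $K=\min\{B+H,\,H/\alpha\}$ for general CAMDPs. Thus the transient time plays no role under weak communication, and otherwise its cost is capped at $H/\alpha$. The main step is structural: under weak communication, a uniform span bound forces the range of long-run averages that a multichain policy can still reach to shrink quickly. Our algorithm optimizes only three scalarized rewards and returns a mixture of two policies. For $H\ge2\lceil\log_AS\rceil$, every $B$, and both notions of feasibility, we give lower bounds that match up to universal constants under balanced sampling, and up to a factor $\log(SA)$ under adaptive sampling.
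\end{abstract}

\section{Introduction}

Many reinforcement learning tasks ask for high reward within a budget on energy, risk or delay. Constrained Markov decision processes \citep{altman} model such tasks. When the system runs indefinitely, it is natural to measure both the reward and the budget by long-run averages \citep{puterman}. This gives a \emph{constrained average-reward MDP} (CAMDP). We ask how many transitions must be drawn from a generative model to solve one with $S$ states and $A$ actions.

Without constraints, the answer depends on connectivity. Weakly communicating MDPs are governed by the span of the optimal bias, while general MDPs also require a transient-time parameter $B$ \citep{zc24}. \citet{wly} brought this theory to CAMDPs. They assume that the reward and constraint biases of all stationary deterministic policies have span at most $H$, and that a policy-wise variance condition holds. Their bound is $\widetilde O(SA(B+H)/\epsilon^2)$ if the constraint may be violated by $\epsilon$, and $\widetilde O(SA(B+H)/(\epsilon^2\zeta^2))$ if it must hold exactly, where $\zeta$ is the Slater margin.

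Their upper bound contains $B$ even for weakly communicating models, although their lower bound for that class does not. There is a reason to suspect that $B$ is needed. A policy that is optimal for a Lagrangian reward may have several recurrent classes with equal Lagrangian gains and different constraint gains. Its feasibility then depends on absorption probabilities, which are expensive to estimate when absorption is slow. We show that the span bound rules out this obstacle under weak communication, and we find its exact cost in general.

\paragraph{Contributions.}
Write $\alpha=\epsilon$ for relaxed feasibility and $\alpha=\epsilon\zeta$ for strict feasibility. We keep the benchmark, the output class and the balanced sampling protocol of \citet{wly}. In the parameter range \eqref{eq:range} below, we prove that the minimax sample complexity at confidence $1-\delta$ is
\begin{equation}\label{eq:main}
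\Theta\!\left(\frac{SA\,K}{\alpha^2}\log\frac{SA}{\delta}\right),
\qquad
K=\begin{cases}
H&\text{for weakly communicating CAMDPs},\\
\min\{B+H,\;H/\alpha\}&\text{for general CAMDPs}.
\end{cases}
\end{equation}
$\bullet$ The variance condition of \citet{wly} always holds. Under weak communication it holds with $H$ in place of $B+H$ (Theorem~\ref{thm:variance}).\\
$\bullet$ The upper bounds (Theorems~\ref{thm:relaxed} and~\ref{thm:strict}) improve the earlier ones by the factor $(B+H)/K$, which is unbounded in both classes. In every regime they also replace a polylogarithm in all parameters by the single factor $\log(SA/\delta)$.\\
$\bullet$ The lower bounds (Theorems~\ref{thm:lb-wc} and~\ref{thm:lb-gen}) treat $B$ and $H$ as independent parameters and cover both notions of feasibility. They also hold for adaptive algorithms, with $\log(1/\delta)$ in place of $\log(SA/\delta)$. The earlier transient-time lower bound was limited to strict feasibility, balanced sampling, and instances with $H=\Theta(B)$.

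\subsection{Related Work}

For unconstrained average-reward MDPs, \citet{wwy} gave a span-based reduction to discounted problems with an $\epsilon^{-3}$ rate. \citet{zc24} obtained the $\epsilon^{-2}$ rate, introduced $B$, and proved variance bounds at the scale $B+H$ for near-optimal policies. In these papers $H$ refers to the optimal policy alone, so their lower bound in $B$ does not conflict with \eqref{eq:main}. \citet{zc26} reached the sharp factor $\log(SA/\delta)$ for discounted and weakly communicating unconstrained MDPs, by exploiting monotonicity in the absorbing-state construction of \citet{aky}. Our Theorem~\ref{thm:conc} is an auxiliary result of the same kind. We prove the variance-dependent form that we need, but the sharp logarithm for unconstrained planning is due to them.

For constrained problems, \citet{vys} found the discounted rates under relaxed and strict feasibility up to logarithms. \citet{lyv} combine black-box solvers with policy evaluation, and \citet{lu} solves a tightened linear program over a given library of policies. Our last two stages use the same ingredients; the additional point is that a library of three learned policies is enough. \citet{ybl} study regret in weakly communicating CAMDPs. To our knowledge, the bounds of \citet{wly} are the best previous ones for the problem considered here.

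\section{Problem Formulation}

Let $M=\langle\cS,\cA,P,r,c,b,s\rangle$ be a finite CAMDP. The kernel $P$ is unknown. The signals $r,c:\cS\times\cA\to[0,1]$, the threshold $b\in[0,1]$ and the initial distribution $s$ are known. We write $\Pdet$ for the stationary deterministic policies. An \emph{external mixture} $\mu\in\Pmix$ samples a member of $\Pdet$ at time zero and keeps it.

For $\pi\in\Pdet$ and a signal $q$, let $\rho_q^\pi,h_q^\pi\in\mathbb R^{\cS}$ be the gain and the Ces\`aro bias. Both are linear in $q$, and
\begin{equation}\label{eq:poisson}
\rho_q^\pi=P_\pi\rho_q^\pi,\qquad \rho_q^\pi+h_q^\pi=q_\pi+P_\pi h_q^\pi .
\end{equation}
For a vector $u$ put $u(s)=\sum_xs(x)u(x)$. Values of mixtures are defined by linearity. We assume that the problem
\[
\OPT(b):=\max\{\rho_r^\mu(s):\mu\in\Pmix,\ \rho_c^\mu(s)\ge b\}
\]
is feasible. It is a linear program over a simplex with one further constraint, so it has an optimizer $\mu^*$ supported on at most two policies.

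An output $\widehat\mu\in\Pmix$ must satisfy $\rho_r^{\widehat\mu}(s)\ge\OPT(b)-\epsilon$. In addition, \emph{relaxed feasibility} asks for $\rho_c^{\widehat\mu}(s)\ge b-\epsilon$, and \emph{strict feasibility} asks for $\rho_c^{\widehat\mu}(s)\ge b$. In the strict case the learner is given $\zeta>0$ with
\begin{equation}\label{eq:slater}
\max_{\pi\in\Pdet}\rho_c^\pi(s)\ge b+\zeta .
\end{equation}
A \emph{balanced} algorithm draws the same fixed number of transitions from each row $P_{x,a}=P(\cdot\mid x,a)$. An \emph{adaptive} one chooses its queries and its stopping time from the data. The total number of samples is $N_{\rm tot}$.

\paragraph{Structural parameters.}
Let $\cR^\pi$ be the set of recurrent states of $\pi$, and let $\tau_X$ be the hitting time of a set $X$. As in \citet{wly}, the numbers $H\ge1$ and $B\ge0$ satisfy
\begin{equation}\label{eq:HB}
\spannorm{h_r^\pi}\le H,\qquad\spannorm{h_c^\pi}\le H,\qquad \max_x\E_x^\pi[\tau_{\cR^\pi}]\le B
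\qquad\text{for all }\pi\in\Pdet .
\end{equation}
A model is \emph{weakly communicating} if it consists of a closed communicating set and of states that are transient under every policy. We use only one consequence: a state that is recurrent under some policy can be reached from every state by some choice of actions.

To treat both classes at once, let $\cW$ be the set of states $x$ for which the submodel reachable from $x$, under arbitrary actions, is weakly communicating. Define
\[
B_0:=\max_{\pi\in\Pdet}\max_x\E_x^\pi[\tau_{\cR^\pi\cup\cW}].
\]
Then $B_0\le B$ always, and $B_0=0$ if $M$ is weakly communicating.

Communication does not bound $B$ in terms of $H$. For example, take states $x_0,x_1,x_2$ and signal pairs $z^1=(1,0)$, $z^2=(0,1)$. At $x_0$, action $i\in\{1,2\}$ pays $z^i$, moves to $x_i$ with probability $p$, and otherwise stays. At $x_i$ both actions pay $z^i$; one stays and the other returns to $x_0$. Here $H=1$, while $B$ and the diameter are at least $1/p$.

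\paragraph{Discounted notation.}
For a horizon $T\ge2$ let $\gamma=1-1/T$ and $G_\pi=(I-\gamma P_\pi)^{-1}$, so that $G_\pi/T$ is a stochastic matrix. For $\theta\in[0,1]$ put
\[
q_\theta=(1-\theta)r+\theta c,\qquad v_\theta^\pi=G_\pi(q_\theta)_\pi/T\in[0,1]^{\cS},\qquad v_\theta^*=\max_{\pi\in\Pdet}v_\theta^\pi .
\]
The span bound in \eqref{eq:HB} holds for each $q_\theta$ by linearity. We write $\widehat v$ for values under an empirical kernel. Finally, set
\[
\sigma_\pi(u)(x)=\sqrt{\operatorname{Var}_{P_{x,\pi(x)}}(u)},\qquad
\kappa_T=\max_{\pi\in\Pdet,\ \theta\in[0,1]}\norm{G_\pi\sigma_\pi(v_\theta^\pi)} .
\]
In this notation, the variance condition of \citet{wly} is the assumption that $\kappa_T=O(\sqrt{B+H})$ whenever $T\ge B+H$. We do not make it.

\section{Methodology}

Associate with each policy the point $z^\pi=(v_0^\pi(s),v_1^\pi(s))$ of its normalized reward and constraint values. Let $\cZ\subset\mathbb R^2$ be the convex hull of these points. Write $z[\theta]=(1-\theta)z_1+\theta z_2$, and let
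\[
\Phi(\theta):=\max_{z\in\cZ}z[\theta]=v_\theta^*(s).
\]
Let $\widehat\cZ$ and $\widehat\Phi$ be the same objects for an empirical kernel. Given a level $\beta$ and a tolerance $\eta$, define a target point $y$ and three directions by
\begin{equation}\label{eq:directions}
\begin{gathered}
y=\bigl(\max\{z_1:z\in\widehat\cZ,\ z_2\ge\beta\},\ \beta\bigr),\\
[\theta_-,\theta_+]=\{\theta\in[0,1]:\widehat\Phi(\theta)\le y[\theta]+8\eta\},\qquad\theta_0=(\theta_-+\theta_+)/2 .
\end{gathered}
\end{equation}
The set in the second line is a nonempty interval whenever $y$ is defined (Appendix~\ref{app:three}).

\begin{algorithm}[h]
\caption{Three-direction algorithm for CAMDPs}\label{alg}
\textbf{Input:} batch size $n$, horizon $T$, tolerance $\eta$, threshold $b'$.\\
Draw three independent batches of $n$ samples per row, giving kernels $\widehat P^{(1)},\widehat P^{(2)},\widehat P^{(3)}$.\\
\textbf{Locate.} Under $\widehat P^{(1)}$, compute $\theta_-,\theta_0,\theta_+$ from \eqref{eq:directions} with $\beta=b'-2\eta$.\\
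\textbf{Optimize.} Under $\widehat P^{(2)}$, for each $j\in\{-,0,+\}$, compute $\pi_j\in\Pdet$ that is discounted-optimal for $q_{\theta_j}$ at every state.\\
\textbf{Evaluate.} Under $\widehat P^{(3)}$, compute the empirical value pairs $\widetilde z^{\,j}$ of the policies $\pi_j$.\\
\textbf{Output:} a vertex solution $\widehat\mu$ of $\max\{\sum_j\mu_j\widetilde z^{\,j}_1:\sum_j\mu_j\widetilde z^{\,j}_2\ge b'-22\eta\}$ over mixtures of $\pi_-,\pi_0,\pi_+$. If any program is infeasible, return an arbitrary policy.
\end{algorithm}

A vertex solution uses at most two policies. The value $\widehat\Phi(\theta)$ is the minimum of $u(s)$ subject to $u(x)\ge q_\theta(x,a)/T+\gamma\widehat P_{x,a}u$ for all $(x,a)$. Hence $\theta_-$ and $\theta_+$ are values of linear programs in $(\theta,u)$. In total the algorithm solves seven linear programs and six linear systems.

The analysis rests on three results. The first is the source of the polynomial improvement.

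\begin{theorem}[Policy-wise variance bound]\label{thm:variance}
For every CAMDP satisfying \eqref{eq:HB} and every $T\ge2$,
\[
\kappa_T\le\min\Bigl\{10\sqrt H+\tfrac12\sqrt{B_0},\ 2\sqrt T\Bigr\}.
\]
In particular, $\kappa_T\le10\sqrt H$ if the model is weakly communicating.
\end{theorem}

Appendix~\ref{app:variance} gives the proof. Suppose a policy can still end in recurrent classes whose gains differ by $w$. We reroute it once toward its best classes and once toward its worst. Both new policies agree with the old one as long as the reachable range of gains exceeds $3w/4$. Their gains differ by at least $w/2$ and their bias spans are at most $H$, so this period lasts at most $4H/w$ steps on average. It contributes $O(\sqrt{Hw})$ to $\kappa_T$, and these contributions form a geometric series.

\begin{theorem}[Concentration in a fixed direction]\label{thm:conc}
There is a universal $C_0$ with the following property. Fix $T\ge2$, $\eta,\delta\in(0,1)$, $\theta\in[0,1]$ and $\pi\in\Pdet$. Form $\widehat P$ from
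\[
n\ge C_0\Bigl(\frac{\kappa_T^2}{\eta^2}+\frac T\eta\Bigr)\log\frac{4SA}\delta
\]
samples per row. Then each of the following has probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\norm{\widehat v_\theta^*-v_\theta^*}\le\eta$, and $v_\theta^{\widehat\pi}\ge v_\theta^*-\eta\one$ for every $\widehat\pi\in\Pdet$ with $\widehat v_\theta^{\widehat\pi}=\widehat v_\theta^*$.
\item[(b)] $\norm{\widehat v_\theta^\pi-v_\theta^\pi}\le\eta$.
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:conc}. A union bound over a fine grid of directions would add $\log(1/\eta)$ to the logarithmic factor. The next result, proved in Appendix~\ref{app:three}, shows that a constant number of fixed directions is enough.

\begin{theorem}[Three directions suffice]\label{thm:three}
Suppose $\cZ$ contains a point with $z_2\ge\beta$. There is a set $\Theta\subset[0,1]$ of at most $49$ points, depending only on $(\cZ,\beta,\eta)$, with the following property. Suppose that $\widehat\cZ$ contains a point with $z_2\ge\beta$ and that $|\widehat\Phi-\Phi|\le\eta$ on $\Theta$. Define $y$ and $\theta_j$ by \eqref{eq:directions}. If $z^j\in\cZ$ and $z^j[\theta_j]\ge\Phi(\theta_j)-\eta$ for $j\in\{-,0,+\}$, then some convex combination of $z^-,z^0,z^+$ is at least $y-19\eta\one$ in both coordinates.
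\end{theorem}

\section{Upper Bound under Relaxed Feasibility}

Run Algorithm~\ref{alg} with
\[
\eta=\epsilon/24,\qquad T=H/\eta,\qquad b'=b .
\]

\begin{theorem}[Relaxed feasibility]\label{thm:relaxed}
There is a universal $C$ such that the following holds for all $\epsilon,\delta\in(0,1)$ and every feasible CAMDP satisfying \eqref{eq:HB}. If
\[
n\ge C\,\frac{\min\{B_0+H,\ H/\epsilon\}}{\epsilon^2}\log\frac{2SA}\delta,
\]
then, with probability at least $1-\delta$, the output satisfies $\rho_r^{\widehat\mu}(s)\ge\OPT(b)-\epsilon$ and $\rho_c^{\widehat\mu}(s)\ge b-\epsilon$. The algorithm uses $N_{\rm tot}=3SAn$ samples. The minimum in the bound equals $H$ for weakly communicating models, and it is always at most $\min\{B+H,H/\epsilon\}$.
\end{theorem}

\begin{proof}
Let $K=\min\{B_0+H,H/\epsilon\}\ge H$. Theorem~\ref{thm:variance} gives
\[
\kappa_T^2\le\min\{101(B_0+H),\,96H/\epsilon\}\le101K,
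\]
and $T/\eta=H/\eta^2\le K/\eta^2$. For large $C$, Theorem~\ref{thm:conc} therefore applies with failure probability $\delta/62$. We use it at most $62$ times.

Put $z^*=(\OPT(b),b)$ and $\beta=b-2\eta$. By Lemma~\ref{lem:bridge}, the discounted value pair and the gain pair of any mixture differ by at most $H/T\le\eta$ in each coordinate. So the point of $\cZ$ given by $\mu^*$ is at least $z^*-\eta\one$, and Theorem~\ref{thm:three} supplies a nonrandom set $\Theta$.

\emph{First batch.} Apply part (a) to every $\theta\in\Theta$. Apply part (b), with $\theta\in\{0,1\}$, to each policy in the support of $\mu^*$. These are at most $53$ events. On them, the empirical point of $\mu^*$ is at least $z^*-2\eta\one$. Hence $y$ is defined and $y\ge z^*-2\eta\one$.

\emph{Second batch.} Condition on the first batch and apply part (a) to $\theta_-,\theta_0,\theta_+$. Then $z^{\pi_j}[\theta_j]\ge\Phi(\theta_j)-\eta$ for each $j$. By Theorem~\ref{thm:three}, some mixture of the three policies has value pair at least $z^*-21\eta\one$.

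\emph{Third batch.} Condition on the first two batches and apply part (b) six times, so that $\norm{\widetilde z^{\,j}-z^{\pi_j}}\le\eta$ for each $j$. The mixture just found has estimated pair at least $z^*-22\eta\one$. The final program is thus feasible, and the estimated pair of $\widehat\mu$ is also at least $z^*-22\eta\one$. The true discounted pair of $\widehat\mu$ is then at least $z^*-23\eta\one$, and its gain pair is at least $z^*-24\eta\one=z^*-\epsilon\one$.
\end{proof}

\paragraph{Running without $H$ or $B$.}
The proof uses only $T\ge H/\eta$ and the sample-size condition of Theorem~\ref{thm:conc}. Given a budget $n$, put $\ell=\log(248SA/\delta)$ and $T=\max\{2,\,n\eta/(2C_0\ell)\}$. Both requirements hold once $n\ge202\,C_0(B_0+H)\ell/\eta^2$. So the rate $(B_0+H)/\epsilon^2$, and in particular the weakly communicating rate, is attained with no structural parameter as input.

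\section{Upper Bound under Strict Feasibility}

For exact feasibility we raise the threshold by the accuracy of the relaxed algorithm. Run Algorithm~\ref{alg} with
\[
\eta=\epsilon\zeta/48,\qquad T=H/\eta,\qquad b'=b+\epsilon\zeta/2 .
\]

\begin{theorem}[Strict feasibility]\label{thm:strict}
There is a universal $C$ such that the following holds for all $\epsilon,\delta\in(0,1)$ and every CAMDP satisfying \eqref{eq:slater} and \eqref{eq:HB}. If
\[
n\ge C\,\frac{\min\{B_0+H,\ H/(\epsilon\zeta)\}}{\epsilon^2\zeta^2}\log\frac{2SA}\delta,
\]
then, with probability at least $1-\delta$, the output satisfies $\rho_r^{\widehat\mu}(s)\ge\OPT(b)-\epsilon$ and $\rho_c^{\widehat\mu}(s)\ge b$. In particular, weakly communicating CAMDPs can be solved with
\[
N_{\rm tot}=O\!\left(\frac{SAH}{\epsilon^2\zeta^2}\log\frac{2SA}\delta\right).
\]
\end{theorem}

\begin{proof}
Give weight $1-\epsilon/2$ to $\mu^*$ and weight $\epsilon/2$ to a maximizer in \eqref{eq:slater}. This mixture has constraint gain at least $b'$ and reward gain at least $\OPT(b)-\epsilon/2$. So the problem with threshold $b'$ is feasible, and $\OPT(b')\ge\OPT(b)-\epsilon/2$.

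Apply Theorem~\ref{thm:relaxed} to that problem with accuracy $\epsilon\zeta/2$. The output has constraint gain at least $b'-\epsilon\zeta/2=b$. Since $\zeta\le1$, its reward gain is at least $\OPT(b')-\epsilon\zeta/2\ge\OPT(b)-\epsilon$.
\end{proof}

\section{Lower Bound for Weakly Communicating CAMDPs}

Let $\mathfrak M(B,H,\zeta)$ be the class of CAMDPs with $S$ states and $A$ actions that satisfy \eqref{eq:slater} and \eqref{eq:HB}. Fix either notion of feasibility, with $\alpha=\epsilon$ in the relaxed case and $\alpha=\epsilon\zeta$ in the strict case. An algorithm is \emph{correct} on a class if it succeeds with probability at least $1-\delta$ on each member. Both lower bounds assume
\begin{equation}\label{eq:range}
S\ge10,\quad A\ge2,\quad H\ge2\lceil\log_AS\rceil,\quad 0<\epsilon\le\tfrac1{400},\quad0<\zeta\le\tfrac18,\quad0<\delta\le\tfrac14 .
\end{equation}

\begin{theorem}[Lower bound for weakly communicating CAMDPs]\label{thm:lb-wc}
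There is a universal $c_0>0$ such that the following holds under \eqref{eq:range}, for every $B\ge0$ and with $K=H$. Suppose an algorithm is correct on the weakly communicating members of $\mathfrak M(B,H,\zeta)$. Then, on one of them,
\begin{equation}\label{eq:lb}
\E[N_{\rm tot}]\ge c_0\,\frac{SAK}{\alpha^2}\times
\begin{cases}\log(SA/\delta)&\text{if the algorithm is balanced},\\ \log(1/\delta)&\text{if it is adaptive}.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A tree leads to $\Theta(SA)$ slow rows and to a safe state without reward. One unknown row raises the constraint gain by $\Theta(\alpha)$, and a successful output must put most of its weight on that row. A sample from it carries information $O(\alpha^2/H)$. Restarts with probability $1/H$ make every policy irreducible, so the transient time is zero and all spans are at most $H$. Appendix~\ref{app:lb} gives the full proof.
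\end{proof}

\section{Lower Bound for General CAMDPs}

\begin{theorem}[Lower bound for general CAMDPs]\label{thm:lb-gen}
Under \eqref{eq:range} and for every $B\ge0$, any algorithm that is correct on $\mathfrak M(B,H,\zeta)$ satisfies \eqref{eq:lb} on some member, with $K=\min\{B+H,\,H/\alpha\}$.
\end{theorem}

\begin{proof}[Proof sketch]
Remove the restarts and give the slow rows holding time $L$. While waiting, the agent receives signals within $O(\alpha)$ of its eventual gains, whichever row it uses. The wait therefore adds only $O(\alpha L)$ to the bias of any policy, and $L$ can be of order $\min\{B,H/\alpha\}$. Appendix~\ref{app:lb} gives the full proof.
\end{proof}

\citet{wly} state a balanced lower bound $\widetilde\Omega(SA(B+H)/(\epsilon^2\zeta^2))$. Their transient instances pay nothing during the wait and so have span $\Theta(B)$. Their argument therefore applies when $B=O(H)$. Theorem~\ref{thm:lb-gen} extends this rate to $B=O(H/(\epsilon\zeta))$. Theorem~\ref{thm:strict} shows that it fails for much larger $B$.

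\section{Conclusion}

Theorems~\ref{thm:relaxed}--\ref{thm:lb-gen} establish \eqref{eq:main}, with no variance assumption. Under weak communication the transient time does not affect the minimax rate. For general models the effective parameter is of order $H$ when $B\le H$, of order $B$ when $H\le B\le H/\alpha$, and of order $H/\alpha$ beyond that. Two questions are left open. For adaptive sampling, our bounds differ by up to a factor $\log(SA)$. Also, like \citet{wly}, we bound the spans of all deterministic policies, and we do not determine the rate when only optimal policies have small span.

\appendix

\section{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

Fix $\pi\in\Pdet$ and $\theta\in[0,1]$. Abbreviate $q=q_\theta$, $v=v_\theta^\pi$, $\rho=\rho_q^\pi$ and $h=h_q^\pi$. Products, absolute values and inequalities of vectors are entrywise. The first two lemmas are standard. The first appears in \citet{wly}, and the second is a form of the total-variance bound of \citet{amk}.

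\begin{lemma}[Discounted and average values]\label{lem:bridge}
$\norm{v-\rho}\le H/T$.
\end{lemma}

\begin{proof}
By \eqref{eq:poisson}, $T(v-\rho)=G_\pi(I-P_\pi)h=h-(G_\pi P_\pi/T)h$. The matrix $G_\pi P_\pi/T$ is stochastic, so each entry has absolute value at most $\spannorm h$.
\end{proof}

For $u\in\mathbb R^{\cS}$ define $\cD_\pi(u)(x)=\sum_{x'}P_\pi(x,x')(u(x')-u(x))^2$. Note that $\sigma_\pi(u)^2\le\cD_\pi(u)$.

\begin{lemma}[Total variance]\label{lem:tv}
Let $u\in\mathbb R^{\cS}$, $f=(I-\gamma P_\pi)u$, and $m=\norm{G_\pi|f|}$. Then
\[
\norm{G_\pi\cD_\pi(u)}\le4m\norm u,\qquad\norm{G_\pi\sigma_\pi(u)}\le2\sqrt{Tm\norm u}.
\]
\end{lemma}

\begin{proof}
Since $\gamma P_\pi u=u-f$,
\[
\gamma\cD_\pi(u)=\gamma P_\pi u^2-2u(u-f)+\gamma u^2\le-(I-\gamma P_\pi)u^2+2uf .
\]
Apply the nonnegative matrix $G_\pi$ and use $\gamma\ge1/2$ to get the first bound. Jensen's inequality for $G_\pi/T$ gives $G_\pi\sigma_\pi(u)\le\sqrt{T\,G_\pi\cD_\pi(u)}$, which yields the second.
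\end{proof}

Let $\overline\rho(x)$ and $\underline\rho(x)$ be the largest and smallest values of $\rho$ on the states of $\cR^\pi$ that $\pi$ reaches from $x$ with positive probability. Put $w(x)=\overline\rho(x)-\underline\rho(x)\in[0,1]$. The value $\rho(x)$ is an average of these recurrent gains, so it lies in $[\underline\rho(x),\overline\rho(x)]$. Along a trajectory $(S_t)$ of $\pi$, these intervals are nested.

\begin{lemma}[The reachable range of gains shrinks quickly]\label{lem:shrink}
Suppose the model is weakly communicating and $w(x)>0$. Let $\tau=\min\{t:w(S_t)\le\frac34w(x)\}$. Then $\E_x^\pi[\tau]\le4H/w(x)$.
\end{lemma}

\begin{proof}
Put $g_+=\overline\rho(x)-w(x)/4$ and $g_-=\underline\rho(x)+w(x)/4$. Define
\[
R_+=\{x'\in\cR^\pi:\rho(x')\ge g_+\},\qquad U_+=\{x':\overline\rho(x')\ge g_+\}.
\]
The set $R_+$ is a nonempty union of recurrent classes of $\pi$. The set $U_+$ consists of the states from which $\pi$ reaches $R_+$ with positive probability.

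We use the classical device of rerouting a policy toward chosen recurrent classes \citep[Section~8.3]{puterman}, but leave the policy unchanged on all of $U_+$. By weak communication, every state has a path to $U_+$ in the transition graph of all actions. Let $\pi_+\in\Pdet$ equal $\pi$ on $U_+$. At any other state, let it take an action that reduces the graph distance to $U_+$ with positive probability.

Under $\pi_+$, every state can reach $U_+$. From any state of $U_+$ there is a $\pi$-path to $R_+$. Every state on that path belongs to $U_+$, so it is also a $\pi_+$-path. Finally, $R_+\subset U_+$ is closed under $\pi_+$. The recurrent classes of $\pi_+$ are therefore exactly those of $\pi$ inside $R_+$, and $\rho_q^{\pi_+}\ge g_+\one$. Now \eqref{eq:poisson} for $\pi_+$ gives
\[
q_\pi+P_\pi h_q^{\pi_+}-h_q^{\pi_+}\ge g_+\quad\text{on }U_+ .
\]
The symmetric construction, with $U_-=\{x':\underline\rho(x')\le g_-\}$, gives $\pi_-\in\Pdet$ with
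\[
q_\pi+P_\pi h_q^{\pi_-}-h_q^{\pi_-}\le g_-\quad\text{on }U_- .
\]
Hence $\Psi=h_q^{\pi_+}-h_q^{\pi_-}$ satisfies $P_\pi\Psi-\Psi\ge w(x)/2$ on $U_+\cap U_-$. Also $\spannorm\Psi\le2H$ by \eqref{eq:HB}.

For $t<\tau$, the interval $[\underline\rho(S_t),\overline\rho(S_t)]$ lies in $[\underline\rho(x),\overline\rho(x)]$ and has length greater than $\frac34w(x)$. This forces $S_t\in U_+\cap U_-$. Summing the drift up to time $\tau\wedge N$ gives
\[
\tfrac12w(x)\,\E_x^\pi[\tau\wedge N]\le\E_x^\pi[\Psi(S_{\tau\wedge N})]-\Psi(x)\le2H .
\]
Let $N\to\infty$.
\end{proof}

\begin{lemma}[Cumulative fluctuation of the gain]\label{lem:fluct}
Let $F(x)=\E_x^\pi\sum_{t\ge0}\sigma_\pi(\rho)(S_t)$. Then $F(x)\le8\sqrt H+\frac12\sqrt{B_0}$ for every $x$.
\end{lemma}

\begin{proof}
Started at $x$, the process $\rho(S_t)$ is a martingale confined to an interval of length $w(x)$. So $\E_x^\pi\sum_t\sigma_\pi(\rho)(S_t)^2\le w(x)^2/4$. For a stopping time $\tau$ of finite mean, Cauchy--Schwarz and the strong Markov property give
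\begin{equation}\label{eq:stop}
F(x)\le\tfrac12w(x)\sqrt{\E_x^\pi[\tau]}+\E_x^\pi[F(S_\tau)] .
\end{equation}

First let the model be weakly communicating. We show that $F(x)\le8\sqrt{Hw(x)}$, by induction over the finitely many values of $w$. If $w(x)=0$, then $F(x)=0$. Otherwise use \eqref{eq:stop} with the time from Lemma~\ref{lem:shrink}. Since $w(S_\tau)\le\frac34w(x)$ and $1+4\sqrt3<8$,
\[
F(x)\le\sqrt{Hw(x)}+8\sqrt{\tfrac34Hw(x)}\le8\sqrt{Hw(x)} .
\]

Now let the model be arbitrary. For $x\in\cW$, the submodel reachable from $x$ is closed and weakly communicating. It inherits \eqref{eq:HB}, because each of its policies extends to $\cS$ with the same bias on the submodel. Thus $F\le8\sqrt H$ on $\cW$. Also $F=0$ on $\cR^\pi$. Applying \eqref{eq:stop} with $\tau=\tau_{\cR^\pi\cup\cW}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Apply Lemma~\ref{lem:tv} to $u=v$. Here $f=q_\pi/T$ and $m\le1$, so $\norm{G_\pi\sigma_\pi(v)}\le2\sqrt T$.

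Apply it next to $u=v-\rho$. Here $f=(q_\pi-\rho)/T$ and $m\le1$, while $\norm u\le H/T$ by Lemma~\ref{lem:bridge}. So $\norm{G_\pi\sigma_\pi(v-\rho)}\le2\sqrt H$. Standard deviation is a seminorm, which gives $\sigma_\pi(v)\le\sigma_\pi(\rho)+\sigma_\pi(v-\rho)$. Since $G_\pi\sigma_\pi(\rho)\le F$, Lemma~\ref{lem:fluct} yields $\norm{G_\pi\sigma_\pi(v)}\le10\sqrt H+\frac12\sqrt{B_0}$.
\end{proof}

\section{Discounted Concentration Inequalities}\label{app:conc}

Let $p$ be a distribution on $\cS$, and let $\widehat p$ be the empirical distribution of independent samples $X_1,\dots,X_n$ from $p$. Besides Bernstein's inequality and symmetrization, we use two published results.
\begin{itemize}
\item \emph{Sudakov--Fernique} \citep[Theorem~7.2.11]{vershynin}. If centered Gaussian processes satisfy $\E(Y_f-Y_{f'})^2\le\E(Y'_f-Y'_{f'})^2$ for all $f,f'$, then $\E\sup_fY_f\le\E\sup_fY'_f$.
\item \emph{Talagrand's inequality}, in the form of \citet{bousquet}. Let $Z=\sup_f|(\widehat p-p)f|$ over a countable family of $[0,1]$-valued functions with variances at most $\nu$. With probability at least $1-e^{-t}$, we have $Z\le\E Z+\sqrt{2t(\nu+2\E Z)/n}+t/(3n)$.
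\end{itemize}
Our families are subsets of $\mathbb R^{\cS}$, so all suprema can be taken over countable dense subfamilies.

\begin{lemma}[Totally ordered families]\label{lem:chain}
There is a universal $C_1$ with the following property. Let $\cF\subset[0,1]^{\cS}$ be totally ordered by the pointwise order, and let $t\ge1$. With probability at least $1-e^{-t}$,
\[
|(\widehat p-p)f|\le\frac{pf^2}{24}+\frac{C_1t}n\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
We may assume $0\in\cF$. For $\nu>0$ let $\cF_\nu=\{f\in\cF:pf^2\le\nu\}$ and $Z_\nu=\sup_{\cF_\nu}|(\widehat p-p)f|$. Because the family is totally ordered, its pointwise supremum $\overline f$ is a limit of members of $\cF_\nu$. So $p\overline f^2\le\nu$.

Let $g_i$ be independent standard Gaussians. Put $Y_f=\sum_ig_if(X_i)$ and $V(f)=\sum_if(X_i)^2$. If $0\le f'\le f$, then $(f-f')^2\le f^2-f'^2$. Hence, given the sample, $\E(Y_f-Y_{f'})^2\le|V(f)-V(f')|$. Comparison with a Brownian motion at the times $V(f)$ bounds the conditional mean of $\sup_{\cF_\nu}Y_f$ by $(2V(\overline f)/\pi)^{1/2}$. Since $0\in\cF_\nu$, taking absolute values at most doubles this mean. Gaussian symmetrization and Jensen's inequality now give
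\[
\E Z_\nu\le\frac{\sqrt{2\pi}}n\,\E\sup_{\cF_\nu}|Y_f|\le4\sqrt{\nu/n}.
\]
By Talagrand's inequality, for $t'\ge1$ we have $Z_\nu\le10(\sqrt{\nu t'/n}+t'/n)$ with probability at least $1-e^{-t'}$.

Use this for all $j\ge1$, with $\nu_j=2^jt/n$ and $t'=t+j\le2jt$. The total failure probability is below $e^{-t}$, and otherwise
\[
Z_{\nu_j}\le10\bigl(\sqrt{j2^{j+1}}+2j\bigr)\,t/n\qquad\text{for all }j\ge1 .
\]
Given $f$, take the least $j\ge1$ with $pf^2\le\nu_j$. Then $pf^2\ge(2^{j-1}-1)t/n$. The claim follows with
\[
C_1=\sup_{j\ge1}\Bigl\{10\bigl(\sqrt{j2^{j+1}}+2j\bigr)-\frac{2^{j-1}-1}{24}\Bigr\}<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Part (b) is part (a) for the model in which only the actions of $\pi$ are available; this restriction does not increase $\kappa_T$. We prove (a) and drop the index $\theta$. Put $\Delta=\widehat v^*-v^*$ and $\ell=\log(4SA/\delta)\ge1$.

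\emph{Step 1: the fixed part.} By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every row satisfies
\begin{equation}\label{eq:bern}
|(\widehat P_{x,a}-P_{x,a})v^*|\le\sqrt{2\ell\operatorname{Var}_{P_{x,a}}(v^*)/n}+\ell/n .
\end{equation}

\emph{Step 2: the random part.} We leave out one state, following \citet{aky}. For a state $x$ and $u\in[0,1]$, let $\widehat v^{x,u}$ be the unique vector with $\widehat v^{x,u}(x)=u$ and
\[
\widehat v^{x,u}(x')=\max_a\bigl\{q(x',a)/T+\gamma\widehat P_{x',a}\widehat v^{x,u}\bigr\}\qquad(x'\ne x).
\]
It is the fixed point of a monotone contraction that does not involve the samples at $x$. It equals $\widehat v^*$ when $u=\widehat v^*(x)$. For $u'\ge u$, the vector $\widehat v^{x,u}+(u'-u)\one$ is a supersolution of the equations for $u'$, so it dominates $\widehat v^{x,u'}$. Therefore
\[
f_{x,u}:=(\widehat v^{x,u}-u\one)-(v^*-v^*(x)\one)
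\]
is pointwise nonincreasing in $u$. At $u=\widehat v^*(x)$ it equals $\Delta-\Delta(x)\one$.

Consider the scales $R=2^j\eta$ for $0\le j\le J:=\lceil\log_2(2/\eta)\rceil$. For each $x$ and $R$, the truncated positive and negative parts
\[
\{\min(f_{x,u}^+/R,1)\}_{u\in[0,1]},\qquad\{\min(f_{x,u}^-/R,1)\}_{u\in[0,1]}
\]
form two totally ordered families that are independent of the samples at $x$. Apply Lemma~\ref{lem:chain} conditionally to each family, row and scale, with $t=\log(4SA(J+1)/\delta)$. Since $J+1\le3/\eta$, we have $t\le3\ell/\eta$. The total failure probability is at most $\delta/2$.

From now on let $R$ be the least scale with $R\ge2\norm\Delta$. It exists because $\norm\Delta\le1$, and it satisfies $R\le\eta+4\norm\Delta$. At this scale the truncation does not affect $\Delta-\Delta(x)\one$. Adding the bounds for the two parts gives, for every row,
\begin{equation}\label{eq:loo}
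|(\widehat P_{x,a}-P_{x,a})\Delta|\le\frac{P_{x,a}(\Delta-\Delta(x)\one)^2}{24R}+\frac{2C_1Rt}n .
\end{equation}

\emph{Step 3: self-bounding.} Assume \eqref{eq:bern} and \eqref{eq:loo}. Let $\pi^*$ and $\widehat\pi$ be any deterministic policies that are optimal at every state under $P$ and $\widehat P$, respectively. For $\pi\in\{\pi^*,\widehat\pi\}$ put
\[
\xi_\pi=\gamma(\widehat P_\pi-P_\pi)\widehat v^*,\qquad f_\pi=(I-\gamma P_\pi)\Delta,\qquad X=\max_{\pi\in\{\pi^*,\widehat\pi\}}\norm{G_\pi|\xi_\pi|}.
\]
The Bellman equations give $(I-\gamma P_\pi)\widehat v^*\ge q_\pi/T+\xi_\pi$, with equality for $\widehat\pi$. They also give $(I-\gamma P_\pi)v^*\ge q_\pi/T$, with equality for $\pi^*$. Thus $f_{\pi^*}\ge\xi_{\pi^*}$ and $f_{\widehat\pi}\le\xi_{\widehat\pi}$. As $\Delta=G_\pi f_\pi$, we get $\norm\Delta\le X$. Moreover,
\[
|f_{\pi^*}|\le f_{\pi^*}+2|\xi_{\pi^*}|,\qquad|f_{\widehat\pi}|\le-f_{\widehat\pi}+2|\xi_{\widehat\pi}| .
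\]
So $\norm{G_\pi|f_\pi|}\le3X$ for both policies, and Lemma~\ref{lem:tv} yields
\begin{equation}\label{eq:D}
\norm{G_\pi\cD_\pi(\Delta)}\le12X\norm\Delta\le6XR .
\end{equation}

Let $\Gamma=v^*-v^{\widehat\pi}$. Since $\widehat v^*-v^{\widehat\pi}=G_{\widehat\pi}\xi_{\widehat\pi}$, we have $\norm\Gamma\le2X$. Also $(I-\gamma P_{\widehat\pi})\Gamma\ge0$, so Lemma~\ref{lem:tv} applies to $\Gamma$ with $m=\norm\Gamma$. It gives $\norm{G_{\widehat\pi}\sigma_{\widehat\pi}(\Gamma)}\le4\sqrt TX$. Writing $v^*=v^{\pi^*}=v^{\widehat\pi}+\Gamma$, we obtain for both policies
\begin{equation}\label{eq:sig}
\norm{G_\pi\sigma_\pi(v^*)}\le\kappa_T+4\sqrt TX .
\end{equation}

Split $\widehat v^*=v^*+\Delta$ in $\xi_\pi$, and combine \eqref{eq:bern}--\eqref{eq:sig}:
\[
X\le\sqrt{\frac{2\ell}n}\bigl(\kappa_T+4\sqrt TX\bigr)+\frac{T\ell}n+\frac X4+\frac{2C_1Tt}n(\eta+4X).
\]
The assumption on $n$ gives $\kappa_T^2\ell/n\le\eta^2/C_0$, $T\ell/n\le\eta/C_0$ and $Tt/n\le3/C_0$. For large $C_0$, the right side is therefore at most $X/2+\eta/4$. Hence $X\le\eta/2$, so $\norm\Delta\le\eta$ and $\norm\Gamma\le\eta$.
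\end{proof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

For a compact convex set $\mathcal C\subset\mathbb R^2$ and a point $y$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{\theta\in[0,1]}\max_{z\in\mathcal C}(z-y)[\theta]=\max_{z\in\mathcal C}\min\{z_1-y_1,\ z_2-y_2\}.
\end{equation}
The right side is zero when $y_1=\max\{z_1:z\in\mathcal C,\ z_2\ge y_2\}$. So the continuous convex function $\widehat\phi(\theta)=\widehat\Phi(\theta)-y[\theta]$ has minimum zero, attained at some $\widehat\theta$. In particular, $\widehat I=[\theta_-,\theta_+]=\{\widehat\phi\le8\eta\}$ is a nonempty interval.

\emph{Step 1: the set $\Theta$.} Let
\[
y^\circ=\bigl(\max\{z_1:z\in\cZ,\ z_2\ge\beta-2\eta\},\ \beta-2\eta\bigr),\qquad\phi(\theta)=\Phi(\theta)-y^\circ[\theta].
\]
By \eqref{eq:minimax}, $\phi$ has minimum zero, attained at some $\theta^\circ$. Let $I=\{\phi\le12\eta\}$. The function $\phi$ is continuous and monotone on each side of $\theta^\circ$. Hence $I$ can be cut into at most $24$ closed intervals, with $\theta^\circ$ among their endpoints, on each of which $\phi$ varies by at most $\eta$. Let $\Theta$ consist of their endpoints and midpoints, so that $|\Theta|\le49$.

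Put $\psi(\theta)=\widehat\Phi(\theta)-y^\circ[\theta]$. This function is convex, and $|\psi-\phi|\le\eta$ on $\Theta$ by hypothesis.

\emph{Step 2: $\widehat I\subset I$.} We have $y_2=y_2^\circ+2\eta$. If $y_1>y_1^\circ+2\eta$, then $\widehat\Phi(\theta^\circ)\ge y[\theta^\circ]\ge\Phi(\theta^\circ)+2\eta$, which contradicts $\theta^\circ\in\Theta$. So $y\le y^\circ+2\eta\one$, and $\psi\le\widehat\phi+2\eta\le10\eta$ on $\widehat I$.

If $\theta\notin I$, the endpoint $\theta'$ of $I$ between $\theta^\circ$ and $\theta$ has $\phi(\theta')=12\eta$. Then $\psi(\theta')\ge11\eta$, while $\psi(\theta^\circ)\le\eta$. Convexity gives $\psi(\theta)\ge11\eta$, so $\theta\notin\widehat I$.

\emph{Step 3: closeness on $I$.} Take one of the small intervals, with midpoint $\bar\theta$, on which $k\le\phi\le k+\eta$. At its endpoints $\psi\le k+2\eta$, so this holds on the whole interval by convexity. For $\theta$ in the interval, convexity also gives
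\[
\psi(\theta)\ge2\psi(\bar\theta)-\psi(2\bar\theta-\theta)\ge2(k-\eta)-(k+2\eta)=k-4\eta .
\]
Thus $\widehat\Phi-2\eta\le\Phi\le\widehat\Phi+5\eta$ on $I$, and hence on $\widehat I$.

\emph{Step 4: three lines.} The affine functions $a_j(\theta)=(z^j-y)[\theta]$ satisfy
\[
a_j\le\widehat\phi+5\eta\ \text{ on }\widehat I,\qquad a_j(\theta_j)\ge\widehat\phi(\theta_j)-3\eta .
\]
If $\theta_+<1$, then $\widehat\phi(\theta_+)=8\eta$ and $\widehat\theta<\theta_+$. In that case $a_+(\theta_+)\ge5\eta\ge a_+(\widehat\theta)$, so $a_+\ge5\eta$ on $[\theta_+,1]$. In the same way, $a_-\ge5\eta$ on $[0,\theta_-]$ if $\theta_->0$. For $\theta\in\widehat I$,
\[
a_0(\theta)=2a_0(\theta_0)-a_0(2\theta_0-\theta)\ge-6\eta-13\eta .
\]
Therefore $\max_ja_j\ge-19\eta$ on all of $[0,1]$. The theorem follows from \eqref{eq:minimax}, applied to the convex hull of $z^-,z^0,z^+$. \qed

\section{Proofs of the Lower Bounds}\label{app:lb}

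Both theorems use one construction. The routing tree with slow leaves follows \citet{wwy}, and the safe option follows \citet{vys} and \citet{wly}. Paying approximately the eventual gain during the wait is an idea from the multichain lower bound of \citet{zc24}. Here it is used to control the biases of all policies.

\subsection{Hard family}

Let $m=\lfloor(S-4)/3\rfloor$ and $k=\lceil\log_A(m+1)\rceil$. By \eqref{eq:range}, $m\ge\max\{2,S/6\}$ and $k\le H/2$. Build a tree of depth $k$ whose $i$th level above the leaves has $\lceil(m+1)/A^i\rceil$ vertices, with between $1$ and $A$ children per internal vertex. It has at most $2(m+1)+k\le3m+2$ vertices. The root is the initial state. At an internal vertex every action moves deterministically to a child, and every child is reached by some action.

One leaf is an absorbing state called \emph{safe}. The other $m$ leaves are \emph{waiting} states. Add absorbing states \emph{high} and \emph{low}, and further absorbing states to bring the total to $S$. Let $\cJ$ be the set of state--action pairs at waiting states, so that $|\cJ|=mA\ge\max\{4,SA/6\}$.

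Fix $L\ge1$. Under the kernel $Q_0$, each row in $\cJ$ stays put with probability $1-1/L$ and moves to each of high and low with probability $1/(2L)$. For $j\in\cJ$, the kernel $Q_j$ differs only in row $j$. That row moves to high with probability $(\frac12+d)/L$ and to low with probability $(\frac12-d)/L$.

For $j\in\cJ\cup\{0\}$, the instance $M_j$ has rows
\[
P_j(\cdot\mid x,a)=\omega\,Q_j(\cdot\mid x,a)+(1-\omega)\nu,\qquad\nu=(1-\iota)\delta_{\rm root}+\iota\operatorname{Unif}(\cS),\qquad\iota=\alpha/4 .
\]
We use two choices of $(L,\omega)$:
\begin{itemize}
\item the \emph{recurrent family} has $L=H$ and $\omega=1-1/H$;
\item the \emph{transient family}, used only when $B>H$, has $L=\min\{B/2,\,H/(32\alpha)\}$ and $\omega=1$.
\end{itemize}
Let $g=\omega^k$ and $\chi=\E[\omega^\tau]$, where $\tau$ is geometric on $\{1,2,\dots\}$ with mean $L$. In the transient family $g=\chi=1$. In the recurrent family $g\ge1-k/H\ge\frac12$ and $\chi=\omega/(1+\omega)\ge\frac13$. Set
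\[
d=\frac{16\alpha}{g\chi}\le96\alpha\le\frac14,\qquad d'=\frac{16\alpha+\zeta}g\le\frac12,\qquad b=\frac12+16\alpha-\iota .
\]
The signals depend only on the state and are the same for all $j$. The reward is $0$ at safe and $1$ elsewhere. The constraint signal is $1$ at high, $0$ at low, $\frac12+d'$ at safe, and $\frac12$ elsewhere.

\subsection{Gains, spans, and transient times}

Followed down the tree from the root, each deterministic policy \emph{selects} either safe or one row of $\cJ$.

\begin{lemma}[Calibration]\label{lem:calib}
In $M_j$, the pair $(\rho_r^\pi(s),\rho_c^\pi(s))$ is within $\iota$, in each coordinate, of
\[
\begin{cases}
(1-g,\ \frac12+16\alpha+\zeta)&\text{if $\pi$ selects safe},\\
(1,\ \frac12+16\alpha)&\text{if $\pi$ selects row $j$},\\
(1,\ \frac12)&\text{if $\pi$ selects another row}.
\end{cases}
\]
Every instance, including $M_0$, belongs to $\mathfrak M(B,H,\zeta)$. The instances of the recurrent family are communicating.
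\end{lemma}

\begin{proof}
In the recurrent family all entries of $P_j$ are positive. So every policy is irreducible, and the transient time is zero. For $q\in\{r,c\}$, let $u\in[0,1]^{\cS}$ be the normalized $\omega$-discounted value of $\pi$ under $Q_j$. Then
\[
u(\nu)\one+Hu=q_\pi+(P_j)_\pi(Hu).
\]
Hence the gain is $u(\nu)$, and the bias is $Hu$ up to a constant. Its span is at most $H$. Also $|u(\nu)-u(\mathrm{root})|\le\iota$. The pairs of values at the root are $(1-g,\frac12+gd')$, $(1,\frac12+g\chi d)$ and $(1,\frac12)$ in the three cases, as claimed.

In the transient family the listed pairs are the exact gains. The expected absorption time is at most $k+L\le H/2+B/2\le B$. All biases vanish at absorbing states. The reward bias lies in $[0,k]$, since it is nonzero only on the way to safe. At a waiting state, the constraint bias is $-dL$ if row $j$ is used there and $0$ otherwise. Each step in the tree adds $0$, $-d$ or $-d'$. So the constraint bias lies in $[-(k+dL),0]$, and $k+dL\le H/2+16\alpha L\le H$.

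In both families, a policy that selects safe has constraint gain at least $\frac12+16\alpha+\zeta-\iota=b+\zeta$.
\end{proof}

\subsection{Output separation}

For a mixture $\mu$, let $\mu_{\rm safe}$ and $\mu_j$ be the total weights of the policies that select safe and row $j$. These weights do not depend on the instance.

\begin{lemma}[Separation]\label{lem:sep}
For $j\in\cJ$, every successful output in $M_j$ has $\mu_j>1/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:calib}, selecting row $j$ is feasible, so $\OPT(b)\ge1-\iota$. Near-optimality gives $1-g\mu_{\rm safe}+\iota\ge1-\iota-\epsilon$. Since $g\ge\frac12$ and $\alpha\le\epsilon$, this yields $\mu_{\rm safe}\le3\epsilon$.

Under either notion of feasibility the violation is at most $\alpha$. Therefore
\[
\tfrac12+(16\alpha+\zeta)\mu_{\rm safe}+16\alpha\mu_j+\iota\ge\tfrac12+16\alpha-\iota-\alpha .
\]
Using $\epsilon\zeta\le\alpha$, we get $\mu_j\ge1-3\epsilon-(3\alpha+\frac32\alpha)/(16\alpha)>\frac12$.
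\end{proof}

\subsection{Change of measure}

Consider an algorithm that is correct on one of the two families. Let $\PP_j$ be the law of its transcript under $M_j$, and let $N_j$ be its number of queries to row $j$. We may assume $\E_0[N_{\rm tot}]<\infty$. The events $E_j=\{\widehat\mu_j>1/2\}$ are disjoint, and $\PP_j(E_j)\ge1-\delta$ by Lemma~\ref{lem:sep}.

Write $\kl$ for binary relative entropy. For $d\le\frac14$, both $\kl(\frac12,\frac12+d)$ and $\kl(\frac12+d,\frac12)$ are at most $4d^2$. Mixing with a common distribution does not increase relative entropy. So row $j$ has divergence at most $4d^2/L$ between $M_0$ and $M_j$, in either order, and all other rows agree.

The chain rule and data processing \citep[Lemma~1]{kcg} give
\[
\frac{4d^2}L\,\E_0[N_j]\ge\kl\bigl(\PP_0(E_j),\PP_j(E_j)\bigr).
\]
All but at most three indices have $\PP_0(E_j)\le\frac14$. For these, the inequality $\kl(p,p')\ge(1-p)\log\frac1{1-p'}-\log2$ and $\delta\le\frac14$ yield
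\begin{equation}\label{eq:row}
\E_0[N_j]\ge\frac L{16d^2}\log\frac1\delta .
\end{equation}
There are at least $|\cJ|-3\ge SA/24$ such indices, and $d\le96\alpha$. Summing gives $\E_0[N_{\rm tot}]=\Omega(SAL\alpha^{-2}\log(1/\delta))$.

Now let the algorithm be balanced, with $n$ samples per row. Let $\bar p\ge\frac34$ and $\bar p'\le1/|\cJ|$ be the averages over $j$ of $\PP_j(E_j)$ and $\PP_0(E_j)$. Data processing in the other order and joint convexity of $\kl$ give
\[
\frac{4d^2n}L\ge\frac1{|\cJ|}\sum_j\kl\bigl(\PP_j(E_j),\PP_0(E_j)\bigr)\ge\kl(\bar p,\bar p')\ge\frac34\log|\cJ|-\log2\ge\frac14\log|\cJ| .
\]
Together with \eqref{eq:row}, this gives $n\ge\frac L{32d^2}\log(|\cJ|/\delta)$. Since $|\cJ|/\delta\ge16$ and $|\cJ|\ge SA/6$, we have $\log(|\cJ|/\delta)\ge\frac12\log(SA/\delta)$. Hence $N_{\rm tot}=SAn=\Omega(SAL\alpha^{-2}\log(SA/\delta))$.

The recurrent family has $L=H$, which proves Theorem~\ref{thm:lb-wc}. It also proves Theorem~\ref{thm:lb-gen} when $B\le H$, because then $K\le2H$. When $B>H$, the transient family has $L\ge\frac1{32}\min\{B+H,H/\alpha\}$, which completes the proof of Theorem~\ref{thm:lb-gen}. \qed

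\end{document}
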